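\documentclass[conference,onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\CQ}{\mathcal{Q}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\title{An Elementary Proof of Quantum-Assisted\\ Classical Shadow Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}

\begin{abstract}
Classical shadow tomography (CST) predicts many observables from single-copy
measurements of an unknown state. Honjani and Heidari reduced its time and
space costs by preparing the snapshots on a quantum computer and measuring the
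observables on them. Their analysis imports the shadow norm bounds for Clifford
and Pauli measurements, and with them the 3-design theorem for the Clifford
group. This paper proves both of their theorems in full from first principles.
For observables of bounded Hilbert--Schmidt norm, one ancilla qubit makes the
conditional mean of the estimator bilinear in two sign vectors, and the
variance bound reduces to a fourth moment of random signs. For local
observables, erasing a random quarter of the measurement record reduces the
variance bound to Jensen's inequality.
\end{abstract}

\section{Introduction}
Learning an entire $n$-qubit state $\rho$ takes a number of copies that grows
quadratically with the dimension $d=2^n$ \cite{Haah}. Aaronson showed that far
fewer copies are needed if one only wants the expectation values of $M$ given
observables \cite{Aaronson}. The classical shadow tomography (CST) of Huang,
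Kueng and Preskill \cite{HKP} achieves a logarithmic dependence on $M$ with
single-copy measurements, provided the observables are local or have small
Hilbert--Schmidt norm. Its post-processing, however, can involve very large
matrices.

Honjani and Heidari \cite{HH} moved this post-processing to a quantum computer.
In their quantum-to-classical-to-quantum (QCQC) approach, the classical record
of each measurement is used to prepare new states, on which the observables
$O_1,\dots,O_M$ are measured directly. For constant accuracy and confidence,
and observables that can be measured with $F$ gates, they showed that there are
procedures with the following costs \cite[Theorems 2 and 3]{HH}.
\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
Observables & Copies & Time & Classical space\\ \hline
$\tr(O_j^2)\le B$ & $O(B\log M)$ & $\tilde O(dBFM)$
  & $O(\polylog(d,M)+M\log M)$\\
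$k$-local, $\norm{O_j}^2\le B$ & $O(4^kB\log M)$ & $O(9^kkBFM\log M)$
  & $O(k+M\log M)$
\end{tabular}
\end{center}
Most of the difficulty in their proofs lies in the results they cite. The first
row uses the Clifford shadow norm bound of \cite{HKP}, which rests on the
3-design theorem \cite{KG,Webb,Zhu} and on third moments of the Haar measure.
It also needs an algorithm that samples uniform Clifford circuits \cite{DLT}.
The second row uses the Pauli shadow norm bound, proved in \cite{HKP} by
evaluating and then summing the cross moments of all pairs of Pauli strings.

We prove both rows without these results. For the first, we attach an ancilla
in the state $\ket{+}$, estimate $\mathsf X\otimes O_j$ in place of $O_j$, and
measure in a basis whose vectors have random signs. A basis vector then has two
halves $u$ and $v$, and the expectation of $\mathsf X\otimes O_j$ in it is
bilinear in them. Averaging over $v$ needs only $\EE[vv^T]=\II$, and a fourth
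moment in $u$ is all that remains. For the second row, we keep the
state-preparation rule of \cite{HH} and observe that a snapshot is a rescaled
conditional expectation of a signed, \emph{uniformly} distributed Pauli string.
Its mean and second moment then take one line each.

No outside theorem on shadows, designs or mean estimation is used. As in
\cite{HH}, each copy of $\rho$ is measured separately and non-adaptively by a
Clifford circuit. In the first row the price is one extra qubit and a larger
constant factor. In return the traces $\tr(O_j)$ need not be known. In both
rows the term $M\log M$ in the space bound drops to $M$.

\subsection{Other related works}
The QCQC approach, including the numbers of shots per copy, is taken from
\cite{HH}. Signed measure-and-prepare schemes appeared earlier in circuit
cutting \cite{Peng}, where Harrow and Lowe used random diagonal circuits
\cite{HL}.

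The work closest to our first proof is that of Park, Teo and Jeong \cite{PTJ}.
We use their real equatorial stabilizer measurement, on $n+1$ qubits and with
one added phase gate; see also \cite{LHH,Phase} for shadows from diagonal
circuits. Such measurements do not see the diagonal of the state. In \cite{PTJ}
it is recovered by a separate measurement of a second copy, and the variance is
bounded through a sum over pairings of six indices. Yang, Chen and Zhu instead
combine phase 3-designs in several mutually unbiased bases \cite{YCZ}. Our
ancilla removes both the second kind of measurement and the six-index sum. It
is a physical form of the standard decoupling of quadratic forms
\cite[Ch.~6]{Vershynin}.

The auxiliary facts are known, and we include their short proofs.
Lemma~\ref{lem:mean} is Catoni's argument \cite{Catoni} with a simpler
truncation; Zambrano has applied Catoni's estimator to shadows
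\cite{Zambrano}. Lemma~\ref{lem:signs} expresses the dual distance of the
second-order Reed--Muller code \cite{MS}, and its sixth-moment case appears in
\cite{PTJ}. The fourth-moment identity \eqref{eq:fourth} is the one behind
Hutchinson's trace estimator \cite{Hutchinson}. Estimation through a random
Pauli string is familiar from \cite{FL,Peng}, and our use of Jensen's inequality
corresponds to a Cauchy--Schwarz step in \cite{HKP}.

\section{Preliminaries and Model Formulation}
\noindent\textbf{Notations:} We write $[M]=\{1,\dots,M\}$, $\norm{\cdot}$ for
the operator norm, $\II$ for the identity, and $\mathsf X,\mathsf Y,\mathsf Z$
for the Pauli matrices. Also $\ket{+}=(\ket0+\ket1)/\sqrt2$. The symbol
$\tilde O$ hides polylogarithmic factors.

\subsection{Problem Formulation}
\begin{problem}[Shadow Tomography]\label{pb}
The input consists of Hermitian operators $O_1,\dots,O_M$ on $n$ qubits, copies
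of an unknown state $\rho$, and parameters $\epsilon>0$ and $\delta\in(0,1)$.
Put $o_j=\tr(\rho O_j)$. Output $\hat o_1,\dots,\hat o_M$ so that
$\max_j|\hat o_j-o_j|\le\epsilon$ with probability at least $1-\delta$.
\end{problem}

We follow the model of \cite{HH}. Each $O_j$ is given by a circuit of at most
$F$ gates, $F\ge1$, that measures it and returns the eigenvalue. On a state
$\tau$ the outcome has mean $\tr(\tau O_j)$ and second moment $\tr(\tau O_j^2)$.
Local observables come with the lists of qubits they act on, and qubits on no
list are omitted from the input. Classical space is counted in registers, each
holding a real number (such as a running sum) or an integer of
$O(\log(nMN))$ bits, where $N$ is the number of copies. Gates, register
operations and random bits or trits have unit cost.

To keep track of $\epsilon$ and $\delta$, put
\[
\Lambda=\epsilon^{-2}\ln(2M/\delta),
\]
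which is $O(\log M)$ when they are constant. In both theorems $|o_j|\le\sqrt B$.
We therefore assume $B>\epsilon^2$, since otherwise the output $0$ is correct.

\subsection{Classical Shadow Tomography}
A CST procedure measures each copy of $\rho$ in a random basis. From the
resulting classical \emph{record} it produces one number for each observable,
and finally it combines these numbers over the copies. In \cite{HKP,HH} the
last step is a median of means. We use a single clipped sum.

\begin{lemma}\label{lem:mean}
Suppose that a round consuming one copy of $\rho$ produces real numbers
$Y_1,\dots,Y_M$ with $\EE[Y_j]=o_j$ and $\EE[Y_j^2]\le V$. Then
$N=\lceil4V\Lambda\rceil$ independent rounds solve Problem~\ref{pb}, with one
running sum for each observable.
\end{lemma}
\begin{IEEEproof}
Let $\psi(t)=\max(-1,\min(1,t))$ and $s=\epsilon/(2V)$. Output
$\hat o_j=\frac1{Ns}\sum_{i=1}^N\psi(sY_{i,j})$, where $Y_{i,j}$ comes from
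round $i$. We have $e^{\psi(t)}\le1+t+t^2$ for all real $t$: this is the usual
Taylor bound for $|t|\le1$, while the right side exceeds $3$ for $t>1$ and
exceeds $1$ for $t<-1$. Since $\psi$ is odd,
$\EE[e^{\pm\psi(sY_j)}]\le e^{\pm so_j+s^2V}$. Independence and Markov's
inequality give
\[
\Pr[\pm(\hat o_j-o_j)>\epsilon]\le e^{N(s^2V-s\epsilon)}
=e^{-N\epsilon^2/(4V)}\le\frac{\delta}{2M}.
\]
Sum over $j$ and the two signs.
\end{IEEEproof}

\section{Main Results}
By Lemma~\ref{lem:mean}, it is enough to design one round and control two
moments. A round has two phases. The first measures a copy of $\rho$ and stores
a record $R$. The second treats the observables in turn: for $O=O_j$, it obtains
$Y=Y_j$ from independent shots on states prepared from $R$. The record is then
discarded.

\subsection{QCQC with Clifford Measurements}
Add one ancilla qubit, numbered $0$. Let $\CQ$ be the space of multilinear
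polynomials of degree at most two in $x=(x_0,\dots,x_n)$ over $\mathbb F_2$,
constant terms included. For $g\in\CQ$ and $\theta\in\{1,\mathrm i\}$, define
\[
\ket{\phi_{g,\theta}}=\frac1{\sqrt{2d}}\sum_{x}\theta^{x_0}(-1)^{g(x)}\ket x
=\frac{\ket0\otimes u+\theta\,\ket1\otimes v}{\sqrt{2d}}.
\]
Here $u,v\in\{\pm1\}^d$ list the signs $(-1)^{g(x)}$ for $x_0=0$ and $x_0=1$.
Let $U_{g,\theta}$ be a layer of Hadamard gates followed by the diagonal unitary
with entries $\theta^{x_0}(-1)^{g(x)}$. Up to a global sign, the latter consists
of a $\mathsf Z$ or controlled-$\mathsf Z$ gate for each nonconstant monomial of
$g$ and at most one phase gate. Thus $U_{g,\theta}$ is a Clifford circuit of
size $O(n^2)$, and $U_{g,\theta}\ket b=\ket{\phi_{g+b\cdot x,\theta}}$ for
$b\in\{0,1\}^{n+1}$.

\emph{First phase.} Choose $f\in\CQ$ and $\theta\in\{1,\mathrm i\}$ uniformly
and independently. Apply $U_{f,\theta}^\dagger$ to $\ket+\bra+\otimes\rho$ and
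measure all qubits, obtaining $b$. Store $R=(g,\theta)$, where $g=f+b\cdot x$.

\emph{Second phase.} Prepare $\ket{\phi_{g,\theta}}$, measure $\mathsf X$ on the
ancilla and $O$ on the other qubits, and multiply the two outcomes. Let $Y$ be
the \emph{sum} of $2d$ such shots.

We need only one property of $\CQ$.

\begin{lemma}\label{lem:signs}
If $g$ is uniform in $\CQ$, every polynomial of degree at most six in the
entries of $u$ and $v$ has the same mean as it has for independent uniform
signs.
\end{lemma}
\begin{IEEEproof}
It suffices to show that $\prod_{x\in T}(-1)^{g(x)}$ has mean zero when
$1\le|T|\le6$. On a set of two or more points some coordinate is not constant,
and fixing it to its rarer value leaves a nonempty set of at most half the
size. So fixing at most two coordinates isolates one point of $T$. The
indicator $q$ of these conditions lies in $\CQ$. The map $g\mapsto g+q$
preserves the uniform distribution and negates the product.
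\end{IEEEproof}

For a Hermitian matrix $A$, put
\[
h_A=\theta\,u^TAv+\bar\theta\,v^TAu=2\operatorname{Re}(\theta\,u^TAv).
\]
Given $(f,\theta)$, the outcome $b$ has probability
$(u+\theta v)^\dagger\rho(u+\theta v)/(4d)$, where $u,v$ belong to
$g=f+b\cdot x$. Each $g$ arises from exactly $2d$ pairs $(f,b)$. Hence the
distribution of $R$ has density
\begin{equation}\label{eq:L}
L=\tfrac12\big(u^T\rho u+v^T\rho v+h_\rho\big)
\end{equation}
with respect to the uniform distribution of $(g,\theta)$, whose expectation we
denote by $\EE_0$.

Given $R$, one shot has mean $h_O/(2d)$ and second moment
$(u^TO^2u+v^TO^2v)/(2d)$. Means and variances of independent shots add, so
\begin{equation}\label{eq:G}
\EE[Y\mid R]=h_O,\qquad
\EE[Y^2\mid R]\le G:=4|u^TOv|^2+u^TO^2u+v^TO^2v.
\end{equation}
Thus $\EE[Y]=\EE_0[Lh_O]$ and $\EE[Y^2]\le\EE_0[LG]$. Both integrands have
degree at most six in the signs. By Lemma~\ref{lem:signs}, we may evaluate them
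with all entries of $u$ and $v$ independent and uniform, and we do so in the
next two proofs. In particular, $\EE_0[uu^T]=\EE_0[vv^T]=\II$.

\begin{lemma}\label{lem:cmean}
$\EE[Y]=\tr(\rho O)$.
\end{lemma}
\begin{IEEEproof}
Since $h_O$ is odd in $v$, only the last term of \eqref{eq:L} contributes to
$\EE_0[Lh_O]$. Using $\EE_0[\theta^2]=0$, we get
\[
\EE[Y]=\tfrac12\EE_0[h_\rho h_O]
=\tfrac12\EE_0\big[u^T\rho\,vv^TOu+v^T\rho\,uu^TOv\big].
\]
Each of the two terms in the bracket has mean $\tr(\rho O)$.
\end{IEEEproof}

\begin{lemma}\label{lem:cvar}
$\EE[Y^2]\le16\tr(O^2)$.
\end{lemma}
\begin{IEEEproof}
Put $C=O^2$. Since $G$ is even in $v$, the last term of \eqref{eq:L} contributes
nothing to $\EE_0[LG]$. Since $G$ is symmetric in $u$ and $v$, the first two
terms contribute equally. Writing $|u^TOv|^2=u^TO\,vv^TOu$ and averaging over
$v$ gives
\[
\EE[Y^2]\le\EE_0\big[(u^T\rho u)\,G\big]
=5\,\EE_0\big[(u^T\rho u)(u^TCu)\big]+\tr C.
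\]
A product of four entries of $u$ has mean $1$ if its indices can be split into
two equal pairs, and mean $0$ otherwise. Summing over the three pairings counts
the terms with four equal indices three times. Therefore
\begin{equation}\label{eq:fourth}
\EE_0\big[(u^T\rho u)(u^TCu)\big]
=\tr C+\tr(\rho C)+\tr(\rho C^T)-2\sum_y\rho_{yy}C_{yy}.
\end{equation}
This is at most $3\tr C$, because $C$ and $C^T$ are positive semidefinite and
$0\le\rho\le\II$.
\end{IEEEproof}

We now obtain the first row of the table, which is \cite[Theorem 2]{HH}.

\begin{theorem}\label{th:clifford}
Let $\tr(O_j^2)\le B$ for all $j\in[M]$, and let each $O_j$ be measurable with
at most $F$ gates. Then Problem~\ref{pb} can be solved with
$\lceil64B\Lambda\rceil$ copies of $\rho$, quantum and classical time
$O(d(F+n^2)BM\Lambda)$, and classical space $O(n^2+M)$. For constant $\epsilon$
and $\delta$, this is $O(B\log M)$ copies and $\tilde O(dBFM)$ time.
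\end{theorem}
\begin{IEEEproof}
By Lemmas~\ref{lem:cmean} and~\ref{lem:cvar}, Lemma~\ref{lem:mean} applies with
$V=16B$. The first phase uses $O(n^2)$ random bits and gates. The second
consists of $2dM$ shots, each costing $O(n^2+F)$. We store the $O(n^2)$ bits of
the current record, the $M$ running sums, the partial sum of the current $Y$,
and loop counters.
\end{IEEEproof}

Low-rank observables are covered just as in \cite{HH}, by taking
$B=r\lambda^2$.

\begin{corollary}
If every $O_j$ has rank at most $r$ and $\norm{O_j}\le\lambda$, then
$O(r\lambda^2\Lambda)$ copies and $O(dr\lambda^2M\Lambda)$ shots, each of cost
$O(n^2+F)$, solve Problem~\ref{pb}.
\end{corollary}

\subsection{QCQC with Pauli Measurements}
For local observables we use the round of \cite{HH}, written in terms of Pauli
matrices.

\emph{First phase.} On each qubit $l$, measure an independent uniform
$P_l\in\{\mathsf X,\mathsf Y,\mathsf Z\}$, obtaining $b_l\in\{\pm1\}$. The
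record $R$ lists the signed Pauli matrices $A_l=b_lP_l$.

\emph{Second phase.} Suppose $O$ acts on $k$ qubits, which we call $1,\dots,k$.
We regard $O$ as a $2^k\times2^k$ matrix and let $\rho$ denote the reduced state
on these qubits. For one shot, draw independent signs $\eta_1,\dots,\eta_k$,
each equal to $+1$ with probability $2/3$. Prepare the pure product state
$\bigotimes_{l=1}^k\frac12(\II+\eta_lA_l)$, measure $O$, and multiply the
outcome by $\prod_{l=1}^k(3\eta_l)$. Let $Y$ be the average of
$m=\lceil(9/4)^k\rceil$ such shots.

Since $\EE[3\eta_l]=1$ and $\eta_l^2=1$,
\begin{equation}\label{eq:mu}
\mu:=\EE[Y\mid R]=2^{-k}\tr\Big(O\bigotimes_{l=1}^k(\II+3A_l)\Big).
\end{equation}
For the analysis only, \emph{erase} each of $A_1,\dots,A_k$ independently with
probability $1/4$, replacing it by $\II$. The tensor product of the resulting
factors is $\sigma P$, where $P$ is a Pauli string and $\sigma$ is the product
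of the surviving outcomes $b_l$. By construction,
$\EE[\sigma P\mid R]=4^{-k}\bigotimes_l(\II+3A_l)$. In terms of the Pauli
coefficients $\alpha_P=2^{-k}\tr(OP)$ of $O$, equation \eqref{eq:mu} becomes
\begin{equation}\label{eq:erase}
\mu=4^k\,\EE[\sigma\alpha_P\mid R].
\end{equation}
The point of the erasure is that $P$ is uniform over all $4^k$ Pauli strings:
its factors are independent, and each takes each of the values
$\II,\mathsf X,\mathsf Y,\mathsf Z$ with probability $1/4$.

\begin{lemma}\label{lem:pmean}
$\EE[Y]=\tr(\rho O)$.
\end{lemma}
\begin{IEEEproof}
Given the measurement bases and the erased positions, $\sigma$ is the outcome
of measuring $P$ on $\rho$. Hence $\EE[\sigma\mid P]=\tr(\rho P)$, and
\eqref{eq:erase} gives $\EE[Y]=\sum_P\alpha_P\tr(\rho P)=\tr(\rho O)$.
\end{IEEEproof}

\begin{lemma}\label{lem:pvar}
$\EE[Y^2]\le2\cdot4^k\norm O^2$.
\end{lemma}
\begin{IEEEproof}
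Jensen's inequality applied to \eqref{eq:erase}, followed by the orthogonality
of Pauli strings, gives
\[
\EE[\mu^2]\le16^k\,\EE[\alpha_P^2]=4^k\sum_P\alpha_P^2
=2^k\tr(O^2)\le4^k\norm O^2.
\]
Each shot has absolute value at most $3^k\norm O$, so
$\Var[Y\mid R]\le9^k\norm O^2/m\le4^k\norm O^2$. Add the two bounds.
\end{IEEEproof}

The second row of the table, which is \cite[Theorem 3]{HH}, follows.

\begin{theorem}\label{th:pauli}
Let each $O_j$ act on at most $k$ qubits, satisfy $\norm{O_j}^2\le B$, and be
measurable with at most $F$ gates. Then Problem~\ref{pb} can be solved with
$\lceil8\cdot4^kB\Lambda\rceil$ copies of $\rho$, quantum and classical time
$O(9^k(k+F)BM\Lambda)$, and classical space $O(k+M)$. For constant $\epsilon$
and $\delta$, this is $O(4^kB\log M)$ copies and $O(9^kkBFM\log M)$ time.
\end{theorem}
\begin{IEEEproof}
Run the second phase for each $O_j$ on its own qubits. If there are fewer than
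$k$ of them, all bounds only improve. By Lemmas~\ref{lem:pmean}
and~\ref{lem:pvar}, Lemma~\ref{lem:mean} applies with $V=2\cdot4^kB$. A round
measures $n\le kM$ qubits and makes at most $mM$ shots, each costing $O(k+F)$.
Since $Nm=O(9^kB\Lambda)$, the time bound follows. The working space consists
of the $M$ running sums and $O(k)$ registers for the current observable. The
record fits within the same bound: it has $O(kM)$ bits, and a register holds
$\Omega(k)$ bits because $N\ge4^k$.
\end{IEEEproof}

\section{Conclusion}
Both QCQC theorems of Honjani and Heidari follow from direct moment
computations. For observables of bounded Hilbert--Schmidt norm, an ancilla and
a fourth moment of random signs replace the 3-design theorem, the inversion of
the measurement channel and the uniform Clifford sampler. The same computation
also controls the shot noise. For local observables, a random erasure replaces
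the analysis of pairs of Pauli strings. All the original bounds on copies, time
and classical space are retained.

\begin{thebibliography}{99}

\bibitem{Haah} J.~Haah, A.~W. Harrow, Z.~Ji, X.~Wu, and N.~Yu,
``Sample-optimal tomography of quantum states,'' \emph{IEEE Trans. Inf.
Theory}, vol.~63, p.~5628, 2017.

\bibitem{Aaronson} S.~Aaronson, ``Shadow tomography of quantum states,'' in
\emph{Proc. STOC}, 2018.

\bibitem{HKP} H.-Y. Huang, R.~Kueng, and J.~Preskill, ``Predicting many
properties of a quantum system from very few measurements,'' \emph{Nature
Physics}, vol.~16, p.~1050, 2020.

\bibitem{HH} Z.~Honjani and M.~Heidari, ``Improved classical shadow tomography
using quantum computation,'' arXiv:2505.14953, 2025.

\bibitem{KG} R.~Kueng and D.~Gross, ``Qubit stabilizer states are complex
projective 3-designs,'' arXiv:1510.02767, 2015.

\bibitem{Webb} Z.~Webb, ``The Clifford group forms a unitary 3-design,''
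\emph{Quantum Inf. Comput.}, vol.~16, p.~1379, 2016.

\bibitem{Zhu} H.~Zhu, ``Multiqubit Clifford groups are unitary 3-designs,''
\emph{Phys. Rev. A}, vol.~96, 062336, 2017.

\bibitem{DLT} D.~P. DiVincenzo, D.~W. Leung, and B.~M. Terhal, ``Quantum data
hiding,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, p.~580, 2002.

\bibitem{Peng} T.~Peng, A.~W. Harrow, M.~Ozols, and X.~Wu, ``Simulating large
quantum circuits on a small quantum computer,'' \emph{Phys. Rev. Lett.},
vol.~125, 150504, 2020.

\bibitem{HL} A.~W. Harrow and A.~Lowe, ``Optimal quantum circuit cuts with
application to clustered Hamiltonian simulation,'' arXiv:2403.01018, 2024.

\bibitem{PTJ} G.~Park, Y.~S. Teo, and H.~Jeong, ``Resource-efficient shadow
tomography using equatorial stabilizer measurements,'' \emph{Phys. Rev.
Research}, vol.~7, 033097, 2025.

\bibitem{LHH} Z.~Liu, Z.~Hao, and H.-Y. Hu, ``Predicting arbitrary state
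properties from single Hamiltonian quench dynamics,'' \emph{Phys. Rev.
Research}, vol.~6, 043118, 2024.

\bibitem{Phase} Q.~Zhang, D.~Qin, Z.~You, F.~Xu, J.~Eisert, and Y.~Zhou,
``Phase shadow: A noise-tolerant path to global quantum property estimation,''
arXiv:2507.13237, 2025.

\bibitem{YCZ} Z.~Yang, D.~Chen, and H.~Zhu, ``Optimal shadow estimation with
minimal measurement settings,'' arXiv:2606.20003, 2026.

\bibitem{Vershynin} R.~Vershynin, \emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem{Catoni} O.~Catoni, ``Challenging the empirical mean and empirical
variance: A deviation study,'' \emph{Ann. Inst. H. Poincar\'e Probab.
Statist.}, vol.~48, p.~1148, 2012.

\bibitem{Zambrano} L.~Zambrano, ``Classical shadows for non-i.i.d. quantum
sources,'' arXiv:2603.05137, 2026.

\bibitem{MS} F.~J. MacWilliams and N.~J.~A. Sloane, \emph{The Theory of
Error-Correcting Codes}. North-Holland, 1977.

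\bibitem{Hutchinson} M.~F. Hutchinson, ``A stochastic estimator of the trace of
the influence matrix for Laplacian smoothing splines,'' \emph{Commun. Statist.
Simulation Comput.}, vol.~18, p.~1059, 1989.

\bibitem{FL} S.~T. Flammia and Y.-K. Liu, ``Direct fidelity estimation from few
Pauli measurements,'' \emph{Phys. Rev. Lett.}, vol.~106, 230501, 2011.

\end{thebibliography}
\end{document}
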